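# A SHORT PROOF OF CONVERGENCE FOR THE DESLER–HAKIMI ALGORITHM

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof that the algorithm of Desler and Hakimi either finds a minimum-weight subgraph with prescribed degrees in a weighted bipartite graph or correctly reports that none exists. Each cycle is regarded as lowering one upper bound on a degree. One count of branches then settles both feasibility and optimality, without circuit decompositions, vertex potentials, or added vertices. The same count proves their theorem on disjoint paths in bipartite graphs, and their two theorems on arbitrary graphs follow from a change of variable. Finally, an example shows that their nonbipartite algorithm, as printed, can reject a feasible problem.

A *GRAPH* $G$ is here finite. Its *branches* may be parallel, but each has two distinct ends and a real weight. We identify a *subgraph* $g$ with its set of branches, and write $w(g)$ for its total weight, $d(v,g)$ for its degree at the vertex $v$, and $d(g)$ for the vector of its degrees. The unit vector at $v$ is $[v]$, and $\oplus$ denotes symmetric difference. For subgraphs $g$ and $r$, put

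$$w(r|g)=w(r-g)-w(r\cap g),\qquad d(r|g)=d(r-g)-d(r\cap g).$$

Both quantities are sums over the branches of $r$, and they record the effect of switching these branches in $g$:

$$w(g\oplus r)=w(g)+w(r|g),\qquad d(g\oplus r)=d(g)+d(r|g). \tag{1}$$

If $r\subseteq g\oplus h$, each branch of $r$ lies in exactly one of $g$ and $h$, so the same switch has the opposite effect on $h$:

$$w(h\oplus r)=w(h)-w(r|g),\qquad d(h\oplus r)=d(h)-d(r|g). \tag{2}$$

Now let $G$ be bipartite, with sides $X$ and $Y$. Nonnegative integers $\alpha(x)$, $x\in X$, and $\beta(y)\le d(y,G)$, $y\in Y$, are given. For an integer vector $c$ on $X$, called a *ceiling*, let

$$F(c)=\{h\subseteq G : d(x,h)\le c(x)\text{ for all }x\in X,\ \ d(y,h)=\beta(y)\text{ for all }y\in Y\}.$$

The problem is to find a least-weight member of $F(\alpha)$ or to show that $F(\alpha)$ is empty. When $\sum\alpha(x)=\sum\beta(y)$, the members of $F(\alpha)$ are the subgraphs with degrees exactly $\alpha$ and $\beta$. This case includes the assignment problem, and the main result of DESLER AND HAKIMI [1] is that the algorithm of Section I solves it. They state without proof that the algorithm also works for unequal sums. Our proof covers both cases.

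The algorithm is a method of successive shortest paths, a principle due to Jewell, Iri, and Busacker and Gowen (see [2, 3]). We know of three ways of justifying such methods. The first, used in [1] and by KORTE AND VYGEN [3], shows that the absence of negative circuits characterizes optimality and survives each cycle. ABDULAZIZ AND AMMER [4] have recently formalized this approach, closing a gap that they found in published proofs of the second step. The second way, due to TOMIZAWA [5] and to EDMONDS AND KARP [6], maintains vertex potentials. The third and shortest compares the new solution directly with a competitor, as SCHRIJVER [7, Section 17.2] does for matchings.

The last argument is the closest to ours, and inequality (5) below is adapted from it. Lemma 1 is a form of the known exchange property of network flows (see MUROTA [8]), and its proof is the usual count over a reachable set [2]. Reoptimization by exchanges after a unit change of a parameter has been studied by HARKS, KLIMM, AND PEIS [9], among others. The contribution here is an induction hypothesis under which the count and the inequality make up the entire proof.

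Section II contains this proof, and Section III compares it with the earlier ones. Sections IV and V treat the remaining numbered theorems of [1].

## I. ALGORITHM

FOR A subgraph $g$ of the bipartite graph $G$, let $D(g)$ be the directed graph in which the branches of $g$ point from $X$ to $Y$ and all other branches point from $Y$ to $X$. A set $r$ of branches has weight $w(r|g)$ in $D(g)$. A *path* of $D(g)$ always means a directed path with distinct vertices.

The branches of a path lie alternately inside and outside $g$. If the path $r$ runs from $s\in X$ to $t\in X$, its first branch is inside and its last is outside. Hence

$$d(r|g)=[t]-[s]. \tag{3}$$

In the same way, $d(r|g)=0$ for a directed circuit $r$. The *over-exposed* and *under-exposed* vertices of $g$ are those of

$$O(g)=\{x\in X: d(x,g)>\alpha(x)\},\qquad U(g)=\{x\in X: d(x,g)<\alpha(x)\},$$

and the total excess is $\theta(g)=\sum_{x\in O(g)}(d(x,g)-\alpha(x))$.

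**Algorithm** (Desler and Hakimi). Ties are broken arbitrarily.

*Step 1.* Form $g_0$ by taking $\beta(y)$ lightest branches at each $y\in Y$. Set $i=0$.

*Step 2.* If $O(g_i)$ is empty, stop and return $g_i$. If not, select any $s\in O(g_i)$.

*Step 3.* If $D(g_i)$ has no path from $s$ to $U(g_i)$, stop and report infeasibility. Otherwise let $p_i$ be a lightest such path.

*Step 4.* Put $g_{i+1}=g_i\oplus p_i$, increase $i$ by one, and repeat from Step 2.

*Example.* Take three vertices on each side, with $\alpha=\beta=1$. Let the weights toward $y_1,y_2,y_3$ be $(1,1,5)$ from $x_1$, $(2,4,1)$ from $x_2$, and $(7,6,2)$ from $x_3$. Then $g_0=\{x_1y_1,x_1y_2,x_2y_3\}$ has weight 3 and is optimal under the ceiling $(2,1,1)$. The lightest path from $x_1$ to $x_3$ is $x_1y_1x_2y_3x_3$, of weight 2. It gives $g_1=\{x_2y_1,x_1y_2,x_3y_3\}$, which has weight 5 and is optimal under the ceiling $(1,1,1)$.

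## II. PROOF OF CONVERGENCE

WE SHALL show that every cycle behaves as in the example: it lowers one entry of the ceiling by one and solves the resulting problem. One lemma is needed, and it does not involve the weights.

**LEMMA 1.** *Let $g$ and $h$ be subgraphs of the bipartite graph $G$ with the same degrees on $Y$, and let $s\in X$ satisfy $d(s,h)<d(s,g)$. Then $g\oplus h$ contains a path of $D(g)$ from $s$ to some $t\in X$ with $d(t,h)>d(t,g)$.*

*Proof.* Let $S\subseteq X$ and $T\subseteq Y$ consist of the vertices reachable from $s$ in $D(g)$ along branches of $g\oplus h$, with $s\in S$. A branch of $g-h$ with an end in $S$ has its other end in $T$, and a branch of $h-g$ with an end in $T$ has its other end in $S$. Therefore

$$\sum_{x\in S}d(x,g-h)\le\sum_{y\in T}d(y,g-h)=\sum_{y\in T}d(y,h-g)\le\sum_{x\in S}d(x,h-g).$$

Thus the numbers $d(x,h)-d(x,g)$, $x\in S$, have a nonnegative sum. The one at $s$ is negative, so another is positive. ∎

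**THEOREM 1.** *For any weighted bipartite graph and any $\alpha,\beta$ as above, the algorithm stops after at most $\theta(g_0)$ executions of Step 4. If it stops in Step 2, it returns a least-weight member of $F(\alpha)$. If it stops in Step 3, then $F(\alpha)$ is empty. No $D(g_i)$ contains a directed circuit of negative weight.*

*Proof.* Put $c_i(x)=\max\{\alpha(x),d(x,g_i)\}$. We prove by induction that

$$g_i\text{ is a least-weight member of }F(c_i). \tag{4}$$

Each branch has exactly one end in $Y$, so $g_0$ is lightest among all subgraphs with degrees $\beta$ on $Y$. This gives (4) for $i=0$.

Assume (4), let $s$ be the vertex selected in Step 2, and consider any $h\in F(c_i-[s])$. Since $d(s,h)<c_i(s)=d(s,g_i)$, Lemma 1 gives a path $q\subseteq g_i\oplus h$ of $D(g_i)$ from $s$ to a vertex $t$ with $d(t,g_i)<d(t,h)\le c_i(t)$. By the definition of $c_i$, this forces $t\in U(g_i)$. Hence $q$ is a candidate in Step 3, so $p_i$ exists and is no heavier than $q$. By (2) and (3), $d(h\oplus q)=d(h)+[s]-[t]$, so $h\oplus q\in F(c_i)$. Now (2), (4), and (1) give

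$$w(h)=w(h\oplus q)+w(q|g_i)\ \ge\ w(g_i)+w(p_i|g_i)=w(g_{i+1}). \tag{5}$$

If Step 3 finds no path, there can be no such $h$. Then $F(\alpha)$ is empty, because $\alpha\le c_i-[s]$. If Step 3 finds a path, then by (3) Step 4 moves one unit of degree from $s$ to an under-exposed vertex. Hence $c_{i+1}=c_i-[s]$ and $g_{i+1}\in F(c_{i+1})$, and (5) completes the induction.

The nonnegative integer $\theta(g_i)=\sum_x(c_i(x)-\alpha(x))$ falls by one in each cycle, which bounds the number of cycles. At a stop in Step 2 we have $c_i=\alpha$, so (4) asserts that $g_i$ is optimal. Finally, a directed circuit $r$ of $D(g_i)$ changes no degree, so $g_i\oplus r\in F(c_i)$, and $w(r|g_i)\ge0$ by (1) and (4). ∎

Theorem 1 contains Theorems 3 and 4 of [1], as well as the finiteness of the algorithm. Its last assertion is the condition under which Step 3 can be carried out by the usual labeling method for shortest paths [2].

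*Remark.* When $\sum\alpha(x)=\sum\beta(y)$, Step 3 may instead choose any reachable $t\in U(g_i)$ and a lightest path to that vertex. Call a subgraph *extreme* if it is lightest among the subgraphs with its degree vector, and replace (4) by the statement that $g_i$ is extreme. If $d(h)=d(g_{i+1})$, the path $q$ of Lemma 1 must end at $t$. Then $d(h\oplus q)=d(g_i)$, and (5) holds as before. A stop in Step 2 is correct because all members of $F(\alpha)$ now have the same degree vector. If some $h\in F(\alpha)$ exists, Lemma 1 gives a path from $s$ to $U(g_i)$, so a stop in Step 3 is also correct.

## III. ECONOMY OF THE PROOF

LEMMA 1 is itself a special case of the result to be proved. To see this, run the algorithm on the graph $g\oplus h$, with weight 0 on $g-h$, weight 1 on $h-g$, and the degrees of $h-g$ as constraints. Step 1 produces $g-h$, the vertex $s$ is over-exposed, and the constraints are feasible. The assertion that Step 3 finds a path from $s$ is then exactly Lemma 1.

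Every complete proof must therefore establish this unweighted fact in some form. What distinguishes the proofs is the further work that they spend on the weights.

1. The circuit proofs add an optimality criterion, a decomposition into circuits, and a theorem that no negative circuit is created. In [1] the last of these uses an enlarged graph. Here the absence of negative circuits is a by-product and is never used.

2. The potential proofs add initial potentials, the triangle inequality for distances, an updating rule that provides for unreachable vertices, and a deduction of optimality from the signs of the reduced weights. Here no property of lightest paths is used beyond their definition.

3. The direct proof for matchings obtains its path from the fact that two matchings differ by vertex-disjoint paths and circuits. This fails for larger degrees. The familiar version for flows decomposes the difference of two solutions into a path and circuits, shows that each circuit is nonnegative, and leaves infeasibility to a separate argument. Here nothing is decomposed, and the part of $g_i\oplus h$ outside $q$ is never examined.

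In the present proof the weights cost one line in each cycle, namely (5). Infeasibility is the case of the induction step in which there is no competitor, and unequal sums require no slack vertices. We claim no saving over [7] for the narrower statement about matchings proved there. The saving is in the complete theorem, with arbitrary degrees and with the test for infeasibility.

## IV. USING SEVERAL PATHS FROM ONE LABELING

THE FASTER version of the algorithm in [1] switches several disjoint paths after a single labeling. It rests on Theorem 5 of that paper, which also follows from Lemma 1.

In any graph, call $r$ an *alternating path* for $g$ from $u$ to $v\ne u$ if $d(r|g)=[v]-[u]$, and an *alternating Euler subgraph* for $g$ if $d(r|g)=0$. These are the definitions of [1]; they constrain only degrees, and $r$ need not be connected. In a bipartite graph, fix a nonempty proper subset $Z$ of $X$. An alternating path for $g$ from $z\in Z$ to $x\in X-Z$ is a *descendant path* if it minimizes $w(\cdot|g)$ over all alternating paths for $g$ from vertices of $Z$ to $x$.

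**THEOREM 2.** *Let $g$ be any subgraph of a weighted bipartite graph. Let $p_1$ and $p_2$ be branch-disjoint descendant paths for $g$, from $z_1$ to $x_1$ and from $z_2$ to $x_2$, where $z_1=z_2$ and $x_1=x_2$ are allowed. Then $p_2$ is a descendant path for $g'=g\oplus p_1$.*

*Proof.* By disjointness, $d(p_2|g')=d(p_2|g)$ and $w(p_2|g')=w(p_2|g)$. Let $r$ be any alternating path for $g'$ from some $z\in Z$ to $x_2$, and put $h=g'\oplus r$. By (1),

$$d(g\oplus h\,|\,g)=d(h)-d(g)=[x_1]+[x_2]-[z_1]-[z].$$

Lemma 1 gives a path $q\subseteq g\oplus h$ of $D(g)$ from $z_1$ to $x_j$, where $j$ is 1 or 2. Subtracting (3), we see that $q'=(g\oplus h)-q$ is an alternating path for $g$ from $z$ to $x_{3-j}$. Since $p_1$ and $p_2$ are descendant paths,

$$w(p_1|g)+w(r|g')=w(h)-w(g)=w(q|g)+w(q'|g)\ge w(p_1|g)+w(p_2|g).$$

Hence $w(r|g')\ge w(p_2|g')$. ∎

The statement in [1] also assumes that $g$ has no negative alternating Euler subgraph. This assumption is unnecessary.

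## V. THE NONBIPARTITE CASE

THEOREMS 1 and 2 of [1] concern arbitrary graphs. Both are contained in the next statement, in which part (b) again dispenses with the assumption just mentioned.

**THEOREM 3.** *Let $g$ be any subgraph of any weighted graph.*

*(a) The subgraph $g$ is extreme if and only if $w(e|g)\ge0$ for every alternating Euler subgraph $e$ for $g$.*

*(b) If $p$ minimizes $w(\cdot|g)$ among the alternating paths for $g$ from $u$ to $v$, then $g\oplus p$ is extreme, and so has no negative alternating Euler subgraph.*

*Proof.* Fix a vector $a$. By (1), the map $r\mapsto g\oplus r$ is a bijection from the subgraphs with $d(r|g)=a$ onto those with degree vector $d(g)+a$, and $w(g\oplus r)$ differs from $w(r|g)$ by a constant. Thus minimizers correspond to minimizers. For (a), take $a=0$ and note that $g$ corresponds to the empty subgraph. For (b), take $a=[v]-[u]$. ∎

If $g$ is extreme, it is enough in (b) to minimize over *elementary* alternating paths, those containing no nonempty alternating Euler subgraph. Indeed, deleting such a subgraph from an alternating path preserves its ends and, by (a), does not increase its weight.

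Although these theorems hold in every graph, the algorithm of [1, Section VI] is not correct as printed. Given required degrees $\gamma$, it starts from the $\frac12\sum\gamma(v)$ lightest branches. It joins a new vertex $v_o$ to the vertices whose degree is too small, and a new vertex $v_u$ to those whose degree is too large. If such vertices exist and there is no alternating path from $v_o$ to $v_u$, it reports infeasibility.

*Example.* Take the branches $v_1v_2$, $v_2v_3$, $v_3v_4$ of weight 0 and $v_5v_6$ of weight 1, with $\gamma=1$ everywhere. The starting subgraph consists of the first three branches. Thus $v_o$ is joined to $v_5$ and $v_6$, and $v_u$ to $v_2$ and $v_3$, so the new vertices lie in different components. The entries of any vector $d(r|g)$ have an even sum over each component. Hence there is no alternating path from $v_o$ to $v_u$, and infeasibility is reported. Yet $\{v_1v_2,v_3v_4,v_5v_6\}$ is feasible.

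## VI. CONCLUSIONS

WE HAVE proved the convergence of the bipartite algorithm of Desler and Hakimi from one count and one inequality, by showing that each intermediate subgraph is optimal under its own ceiling. The proof allows arbitrary real weights, parallel branches, and upper bounds in place of exact degrees on one side. It therefore applies to the graphs by which [1] represents convex-separable transportation problems. All five numbered theorems of [1] have been recovered, two of them with a hypothesis removed. The operation counts, the reuse of labels in the faster algorithm, and the computational experiments of that paper have not been reexamined.
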